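# A Short Proof of Robust Stability for Gaussian Process Based Moving Horizon Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the stability theorem of Wolff, Lopez, and Müller for Gaussian process based moving horizon estimation (MHE). The assumptions are theirs: continuous dynamics, compact state and input sets, a quadratically bounded detectability Lyapunov function for the learned model that matches the cost, and a sufficiently long horizon. We obtain the error bound exactly as they state it, for the same horizon lengths. The proof uses this bound as its own induction hypothesis, so that only one estimation window has to be examined. The resulting decay rate is slightly slower than the one in the original proof. A few additional lines recover the original rate, together with a smaller disturbance gain.

## I. INTRODUCTION

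Moving horizon estimation (MHE) [1] reconstructs the state of a nonlinear system by fitting a trajectory to the most recent measurements. Older data enter through a penalty on the distance to an earlier estimate, and the endpoint of the best trajectory becomes the new estimate.

Such a fit needs a model. When none is available, it can be learned with Gaussian processes (GPs) [2]. Wolff, Lopez, and Müller [3] proposed an MHE scheme in which the posterior means serve as the model and the posterior variances enter the weights. Their main result [3, Thm. 1] applies to exponentially detectable learned models and long enough horizons. It bounds the estimation error by the largest of four terms, which stem from the initial error, the process noise, the measurement noise, and the learning error.

Existing proofs of such bounds start from an error estimate over one window and then accumulate it over the whole past. The proof in [3] follows Schiller et al. [4] and refers to [4, Cor. 1] for the accumulation. There, an $M$-step Lyapunov inequality is unrolled into a double sum, which is merged into one discounted sum and then converted into a maximum. In [3], a further conversion separates the learning error from the noise. Alessandri [6, Thm. 2] obtains the discounted sum by induction; the conversions would still be needed to reach the bound of [3]. General contraction arguments are given by Knüfer and Müller [5] and by Hu [7]. Closest in spirit to our argument is [5, Thm. 20], where a sum-based contraction is turned into a max-based one before it is iterated.

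The contribution of this work is a proof of [3, Thm. 1] that needs neither the accumulation nor the subsequent conversions. We observe that the asserted bound reproduces itself. Its value at time $t$ already controls the noise and the learning error in the current window and, by induction, the error of the prior. It therefore controls the cost of the true trajectory, and this cost bounds the estimation error. The proof uses one geometric series and no external stability result.

Sections II and III recall the setting and the estimator. Section IV states the results, Section V compares the constants numerically, and Section VI concludes. The proofs are in the Appendix.

## II. PRELIMINARIES AND SETTING

We write $\mathbb I_{\ge a}$ and $\mathbb I_{[a,b]}$ for the integers in $[a,\infty)$ and $[a,b]$. For $P>0$, let $\|z\|_P=\sqrt{z^\top Pz}$. Matrix inequalities refer to the semidefinite order, and $\lambda_{\max}(P_2,P_1)$ is the smallest number $c$ with $P_2\le cP_1$. An empty maximum is zero, and $0^0=1$.

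As in [3], the system is

$$
\begin{aligned}
x(t+1)&=f(x(t),u(t))+w(t),\\
y(t)&=h(x(t),u(t))+v(t),
\end{aligned}\tag{1}
$$

with process noise $w(t)\in\mathbb R^n$ and measurement noise $v(t)\in\mathbb R^p$. Throughout, $f$ and $h$ are continuous, and $x(t)\in\mathbb X$ and $u(t)\in\mathbb U$ for all $t$, where $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact.

Each component of the unknown functions $f$ and $h$ is learned offline by a GP with a squared exponential kernel. We stack the posterior means into vectors $m_f(z,u)$ and $m_h(z,u)$, and collect the posterior variances in diagonal matrices $\Sigma_f(z,u)$ and $\Sigma_h(z,u)$. These functions are continuous, and each posterior variance lies between zero and the constant prior variance. No other property of GPs is needed.

## III. GP BASED MHE SCHEME

Fix a horizon $M\in\mathbb I_{\ge1}$, a discount factor $\eta\in[0,1)$, matrices $P_2,Q_0,R_0>0$, and an initial estimate $\hat x(0)\in\mathbb X$. The weights are built from

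$$
Q(z,u)=\Sigma_f(z,u)+Q_0,\qquad R(z,u)=\Sigma_h(z,u)+R_0 .
$$

At time $t\ge1$, let $M_t=\min\{t,M\}$. A candidate state sequence $\xi=(\xi(t-M_t),\dots,\xi(t))\in\mathbb X^{M_t+1}$ has the residuals

$$
\begin{aligned}
w_\xi(s)&=\xi(s+1)-m_f(\xi(s),u(s)),\\
v_\xi(s)&=y(s)-m_h(\xi(s),u(s)),
\end{aligned}\tag{2}
$$

for $s\in\mathbb I_{[t-M_t,t-1]}$, and the cost

$$
\begin{aligned}
J_t(\xi)={}&2\eta^{M_t}\|\xi(t-M_t)-\hat x(t-M_t)\|_{P_2}^2\\
&+2\sum_{s=t-M_t}^{t-1}\eta^{t-1-s}\Big(\|w_\xi(s)\|^2_{Q(\xi(s),u(s))^{-1}}+\|v_\xi(s)\|^2_{R(\xi(s),u(s))^{-1}}\Big).
\end{aligned}\tag{3}
$$

The estimate is

$$
\hat x(t)=\xi(t),\quad\text{where }\xi\text{ is any minimizer of }J_t\text{ on }\mathbb X^{M_t+1}.\tag{4}
$$

A minimizer exists by continuity and compactness. This is the scheme of [3, Sec. III], with its equality constraints solved for the noise variables. We denote the estimation error by $e(t)=\hat x(t)-x(t)$.

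## IV. ROBUST STABILITY ANALYSIS

The stability notion and the detectability assumption below are those of [3].

**Definition 1.** An estimator for (1) is *practically robustly exponentially stable* (pRES) if there are $C_1,C_2,C_3,\alpha>0$ and $\lambda_1,\lambda_2,\lambda_3\in[0,1)$ such that

$$
\|e(t)\|\le\max\Big\{C_1\lambda_1^t\|e(0)\|,\ \max_{j\in\mathbb I_{[0,t-1]}}C_2\lambda_2^{t-j-1}\|w(j)\|,\ \max_{j\in\mathbb I_{[0,t-1]}}C_3\lambda_3^{t-j-1}\|v(j)\|,\ \alpha\Big\}
$$

for every $t\in\mathbb I_{\ge0}$, every $\hat x(0)\in\mathbb X$, and every trajectory of (1) in $\mathbb X\times\mathbb U$.

Fix positive definite matrices such that, on $\mathbb X\times\mathbb U$,

$$
Q_{\min}^{-1}\le Q(z,u)^{-1}\le Q_{\max}^{-1},\qquad R_{\min}^{-1}\le R(z,u)^{-1}\le R_{\max}^{-1}.\tag{5}
$$

As in [3], the subscripts refer to the inverses. One may take $Q_{\max}=Q_0$ and obtain $Q_{\min}$ by adding the prior variances to the diagonal of $Q_0$, and likewise for $R$.

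Detectability is expressed by a Lyapunov function for incremental input/output-to-state stability ($\delta$-IOSS) of the learned model.

**Assumption 1.** For the parameters $\eta,P_2,Q_0,R_0$ of the cost, there are $P_1>0$ and $W_\delta:\mathbb R^n\times\mathbb R^n\to\mathbb R_{\ge0}$ such that

$$
\|z-\tilde z\|_{P_1}^2\le W_\delta(z,\tilde z)\le\|z-\tilde z\|_{P_2}^2,\tag{6a}
$$

$$
\begin{aligned}
&W_\delta\big(m_f(z,u)+\omega,\ m_f(\tilde z,u)+\tilde\omega\big)\\
&\quad\le\eta W_\delta(z,\tilde z)+\|\omega-\tilde\omega\|^2_{Q_{\min}^{-1}}+\|m_h(z,u)-m_h(\tilde z,u)\|^2_{R_{\min}^{-1}}
\end{aligned}\tag{6b}
$$

for all $z,\tilde z\in\mathbb X$, $u\in\mathbb U$, and $\omega,\tilde\omega\in\mathbb R^n$.

Let $\lambda=\max\{1,\lambda_{\max}(P_2,P_1)\}$, so that $P_2\le\lambda P_1$. By (6a), $\lambda=\lambda_{\max}(P_2,P_1)$ whenever $\mathbb X$ has more than one point. The learning error is measured by the finite constant

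$$
\alpha^{\max}=\max_{z\in\mathbb X,\,u\in\mathbb U}\max\Big\{\|f(z,u)-m_f(z,u)\|_{Q_{\max}^{-1}},\ \|h(z,u)-m_h(z,u)\|_{R_{\max}^{-1}}\Big\}.\tag{7}
$$

**Theorem 1** ([3, Thm. 1])**.** *Under Assumption 1, there are $\mu\in[0,1)$ and $\bar M$ such that, for every $M\in\mathbb I_{\ge\bar M}$ and $t\in\mathbb I_{\ge0}$, the estimator (4) satisfies $\|e(t)\|_{P_1}\le B(t)$, where*

$$
\begin{aligned}
B(t)=\max\Big\{&6\sqrt\mu^{\,t}\|e(0)\|_{P_2},\\
&\max_{q\in\mathbb I_{[0,t-1]}}\frac{12}{1-\sqrt[4]\mu}\sqrt[4]\mu^{\,q}\|w(t-q-1)\|_{Q_{\max}^{-1}},\\
&\max_{q\in\mathbb I_{[0,t-1]}}\frac{12}{1-\sqrt[4]\mu}\sqrt[4]\mu^{\,q}\|v(t-q-1)\|_{R_{\max}^{-1}},\ \ \frac{12}{1-\sqrt[4]\mu}\,\alpha^{\max}\Big\}.
\end{aligned}\tag{8}
$$

*In particular, the estimator is pRES. One can take any $\bar M\in\mathbb I_{\ge1}$ with $4\lambda\eta^{\bar M}<1$, and then any $\mu\in(0,1)$ with*

$$
4\lambda\eta^{\bar M}\le\mu^{\bar M+1}.\tag{9}
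$$

The proof is given in Appendix A. It bounds $\|e(t)\|_{P_1}^2$ by twice the cost of the true trajectory and compares both parts of that cost directly with $B(t)^2$. For $t>M$, the prior contributes at most $\mu B(t)^2$, and the stage costs fit into the remaining $(1-\mu)B(t)^2$. The extra factor $\mu$ in (9) creates this margin. It does not lengthen the horizon, since $4\lambda\eta^{M}<1$ is also the condition in the proof in [3].

**Remark 1.** Several ingredients are known. The comparison with the true trajectory is standard [4, Prop. 1, Thm. 1], [5, Prop. 7]. The use of (5) and the treatment of the learning error as a disturbance are from [3]. Bounding a discounted sum through a geometric series appears in [4, Eq. (21)] and the work cited there. Absorbing a disturbance into a contraction margin is familiar from input-to-state stability [8]. The simplification here is to run the induction on (8) itself. This removes the unrolling, the bound in sum form over $[0,t]$, and the conversions that follow it.

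The statement of [3, Thm. 1] does not specify $\mu$, but its proof uses $\mu^M=4\lambda\eta^M$, which is slightly smaller than (9) permits. A variant of the induction covers this value and lowers the gain. It is not needed for Theorem 1.

**Proposition 1.** *Let Assumption 1 hold, and let $M\in\mathbb I_{\ge1}$ and $\mu\in(0,1)$ satisfy $4\lambda\eta^M\le\mu^M$. Then $\|e(t)\|_{P_1}\le B(t)$ for all $t\in\mathbb I_{\ge0}$, even if each factor $12/(1-\sqrt[4]\mu)$ in (8) is replaced by the smaller factor $6/\sqrt{1-\sqrt\mu}$.*

The proof is given in Appendix B.

## V. APPLICATION TO THE BATCH REACTOR PARAMETERS

To compare the constants, we take $\eta=0.91$ and $M=15$ from the batch reactor example in [3, Sec. V] and suppose that $\lambda=1$. This is only an illustration, since Assumption 1 is not verified for that learned model, either there or here. We have $4\lambda\eta^M\approx0.972$. The smallest admissible values of $\mu$ and the corresponding gains are, after rounding, as follows.

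| Proof | $\mu$ | Gain on $w$, $v$, and $\alpha^{\max}$ |
|---|---|---|
| [3] | 0.99811 | $2.54\cdot10^4$ |
| Theorem 1 | 0.99823 | $2.71\cdot10^4$ |
| Proposition 1 | 0.99811 | $195$ |

## VI. CONCLUSION

In this paper, we proved the stability theorem of [3] under its original assumptions and horizon condition, by one induction on the asserted error bound. A small change of the induction hypothesis gave the decay rate of the original proof with a smaller gain. We did not address the question, raised in [3], of when a learned model inherits detectability from the true system.

## REFERENCES

Theorem and equation numbers refer to the arXiv versions.

[1] J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill Publishing, 2020.

[2] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

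[3] T. M. Wolff, V. G. Lopez, and M. A. Müller, "Robust stability of Gaussian process based moving horizon estimation," arXiv preprint, April 2023.

[4] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, pp. 7466–7481, 2023. arXiv:2202.12744.

[5] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, 110603, 2023. arXiv:2105.02764.

[6] A. Alessandri, "Robust moving-horizon estimation for nonlinear systems: From perfect to imperfect optimization," *Automatica*, vol. 175, 112187, 2025. arXiv:2501.03894.

[7] W. Hu, "Generic stability implication from full information estimation to moving-horizon estimation," arXiv:2105.10125, 2021.

[8] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, pp. 857–869, 2001.

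## APPENDIX

### A. Proof of Theorem 1

**Proof:** Since $\eta<1$, we can choose $\bar M$ and $\mu$ as in (9). As $\lambda\ge1$, (9) gives $\eta\le\mu$, and hence $4\lambda\eta^M\le\mu^{M+1}$ for all $M\ge\bar M$. Put $\rho=\sqrt[4]\mu$ and

$$
D(t)=\max\Big\{\alpha^{\max},\ \max_{q\in\mathbb I_{[0,t-1]}}\rho^q\|w(t-q-1)\|_{Q_{\max}^{-1}},\ \max_{q\in\mathbb I_{[0,t-1]}}\rho^q\|v(t-q-1)\|_{R_{\max}^{-1}}\Big\},
$$

so that $B(t)=\max\{6\rho^{2t}\|e(0)\|_{P_2},\ 12D(t)/(1-\rho)\}$. Comparing the maxima entry by entry shows that

$$
D(t+1)\ge\rho D(t),\qquad B(t+1)\ge\rho^2B(t).\tag{10}
$$

*One window.* Let $t\ge1$ and let $\xi$ be the minimizer in (4). The true state sequence $x$ is also a candidate. By (2), both sequences follow the learned dynamics, with disturbances $w_\xi$ and $w_x$, and their predicted outputs differ by $v_x-v_\xi$. Applying (6b) along the window and (6a) at its ends gives

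$$
\begin{aligned}
\|e(t)\|_{P_1}^2\le{}&\eta^{M_t}\|\xi(t-M_t)-x(t-M_t)\|_{P_2}^2\\
&+\sum_{s=t-M_t}^{t-1}\eta^{t-1-s}\Big(\|w_\xi(s)-w_x(s)\|^2_{Q_{\min}^{-1}}+\|v_\xi(s)-v_x(s)\|^2_{R_{\min}^{-1}}\Big)\\
\le{}&J_t(\xi)+J_t(x)\ \le\ 2J_t(x).
\end{aligned}
$$

The second inequality uses $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and the lower bounds in (5), after subtracting $\hat x(t-M_t)$ from both states in the first term. The third is optimality.

By (1), (2), and (7), for $q\in\mathbb I_{[0,M_t-1]}$,

$$
\|w_x(t-q-1)\|_{Q_{\max}^{-1}}\le\|w(t-q-1)\|_{Q_{\max}^{-1}}+\alpha^{\max}\le2\rho^{-q}D(t),
$$

and likewise $\|v_x(t-q-1)\|_{R_{\max}^{-1}}\le2\rho^{-q}D(t)$. We insert these bounds into $2J_t(x)$ and use the upper bounds in (5) and $\eta\le\rho^4$. This yields

$$
\|e(t)\|_{P_1}^2\le4\eta^{M_t}\|e(t-M_t)\|_{P_2}^2+32D(t)^2\sum_{q=0}^{M_t-1}\rho^{2q}.\tag{11}
$$

*Induction.* The claim $\|e(t)\|_{P_1}\le B(t)$ holds at $t=0$ by (6a). Let $t\ge1$ and assume it at all earlier times. The sum in (11) is at most $1/(1-\rho)$, and $D(t)\le(1-\rho)B(t)/12$. Hence the second term of (11) is at most

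$$
\tfrac29(1-\rho)B(t)^2\le\tfrac29(1-\mu)B(t)^2 .
$$

If $t\le M$, the first term is $4\eta^t\|e(0)\|_{P_2}^2\le\frac19B(t)^2$. If $t>M$, the induction hypothesis and (10) bound it by

$$
4\lambda\eta^MB(t-M)^2\le\mu^{M+1}B(t-M)^2\le\mu B(t)^2 .
$$

In both cases the two terms add up to at most $B(t)^2$, which completes the induction.

Finally, pRES follows from (8) by equivalence of norms, with $\lambda_1=\rho^2$ and $\lambda_2=\lambda_3=\rho$. If $\alpha^{\max}=0$, any $\alpha>0$ can be used. $\blacksquare$

### B. Proof of Proposition 1

**Proof:** Again $\eta\le\mu$, so (10) and (11) remain valid. With $c=32/(1-\rho^2)$, we show by induction that

$$
\|e(t)\|_{P_1}^2\le4\mu^t\|e(0)\|_{P_2}^2+cD(t)^2.\tag{12}
$$

For $t=0$, this follows from (6a). For $t\ge1$, the second term of (11) equals $(1-\rho^{2M_t})cD(t)^2$. If $t\le M$, the first term is at most $4\mu^t\|e(0)\|_{P_2}^2$. If $t>M$, the induction hypothesis and (10) bound it by

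$$
\mu^M\Big(4\mu^{t-M}\|e(0)\|_{P_2}^2+cD(t-M)^2\Big)\le4\mu^t\|e(0)\|_{P_2}^2+\rho^{2M}cD(t)^2 .
$$

Adding the two terms gives (12) in both cases. Since $a+b\le\max\{9a,\frac98b\}$ for $a,b\ge0$, we conclude that

$$
\|e(t)\|_{P_1}\le\max\Big\{6\sqrt\mu^{\,t}\|e(0)\|_{P_2},\ \frac{6}{\sqrt{1-\rho^2}}D(t)\Big\}.
$$

This is the asserted bound. Its gain is smaller than $12/(1-\rho)$ because $1-\rho\le\sqrt{1-\rho^2}$. $\blacksquare$
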